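# One Attention Head Suffices for Active Membership Inference on Noisy Federated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A dishonest server in federated learning can choose model weights so that a client's gradient reveals whether a target is in the client's data. Nguyen, Vu, Nguyen and Thai (ICML 2025) gave a lower bound on the advantage of such an attack through a self-attention layer when the client perturbs its inputs. Their proof uses four attention heads, a retrieval theorem for Hopfield networks and a Jacobian estimate.

We give a short, self-contained proof that uses a single head of dimension one. It needs only Jensen's inequality, Cauchy–Schwarz and $e^x\ge 1+x$. It also yields a stronger bound, removes the condition on the parameter $\beta$, and builds the attack in linear rather than cubic time.

## 1. Introduction

In federated learning (FL), clients keep their data and send gradients to a server. The server chooses the weights at which those gradients are computed, and this choice enables *active membership inference* (AMI). A client may respond by perturbing its data first, for example with a local differential privacy (LDP) mechanism.

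Nguyen et al. [1] ask how much AMI can still achieve after this perturbation. Their main result, Theorem 3 of [1], asserts the existence of an efficient attention-based adversary with an explicit advantage. That adversary makes two heads approximately reproduce each input pattern, blinds one of them to the target, and compares the outputs. Two further heads handle signs. Most of the proof is spent controlling the errors of these approximations.

Reproducing the patterns is unnecessary. It is enough to learn whether *some* pattern points far in the direction of the target, and one head can test this. Our contributions are as follows.

- We prove Theorem 3 of [1] in a stronger form, with a new one-head adversary that has no false negatives (Theorem 1). The proof consists of two short lemmas and quotes no result about attention.
- The bound involves a box around the mean pattern, and [1] passes from the sample mean to the population mean by an approximation. We cover both centers exactly. We also show that the bound cannot be positive for a pure LDP mechanism whose noise is always bounded (Proposition 2).
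- For completeness, we give a brief proof of the companion bound for fully connected (FC) layers and identify a hypothesis that it needs (Proposition 3).

## 2. Background and Related Works

**Local differential privacy.** A mechanism $\mathcal M$ is $\varepsilon$-LDP if $\Pr[\mathcal M(x)\in A]\le e^\varepsilon\Pr[\mathcal M(x')\in A]$ for all inputs $x,x'$ and all measurable sets $A$. Following [1], we model the protection of a pattern as noise of bounded norm. Theorem 1 holds for all such noise, whether or not it is LDP.

**AMI attacks in FL.** Active attacks by the server go back to Nasr et al. [2]. Pichler et al. [3] detect a target in one round with two ReLU layers. Vu et al. [4] introduced the four-head attack and analyzed it on unprotected data, using the retrieval theorem of Ramsauer et al. [5]. The proof in [1] extends that analysis to noisy data. These two papers are the closest to ours, and we know of no other proof of the bound.

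**Ideas we borrow.** Thresholding a linear measurement and reading the result from a ReLU gradient is due to work on malicious servers [6, 7]. Inner-product membership tests are classical; see [8]. Running the client's mechanism on the target appears in [9]. That a sharp softmax acts as a maximum is standard; see, for example, [10]. We combine these ideas in one head and show that the resulting guarantee dominates the bound of [1].

## 3. AMI Attacks

### 3.1. AMI threat model

The client's dataset $D$ has $n$ data points, each consisting of $N\ge2$ patterns in $\mathbb R^d$. All $nN$ patterns are i.i.d. with law $\mathcal D$. A mechanism $\mathcal M$, known to the server, independently replaces each pattern $x$ by a *protected pattern* $y=\mathcal M(x)$. Almost surely,
$$\|y-x\|\le R,\qquad \|y\|\le M ,$$
where $\|\cdot\|$ is the Euclidean norm and $M>0$.

A fair bit $b$ determines the target $v$. If $b=1$, it is one of the unprotected patterns of $D$. If $b=0$, it is drawn from $\mathcal D$, and redrawn as long as it occurs in $D$. Our proof also applies without redrawing.

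The server receives $v$, chooses the model and its weights, sees the gradient on the protected data, and outputs a bit $b'$. Its advantage is
$$\mathbf{Adv}=\Pr[b'=1\mid b=1]+\Pr[b'=0\mid b=0]-1 .$$

### 3.2. One-head AMI adversary

Write a protected data point as a matrix $Y=(y_1,\dots,y_N)$. A one-head attention layer of dimension one computes
$$(z_1,\dots,z_N)=W_VY\operatorname{softmax}(Y^\top W_K^\top W_QY),$$
with the softmax taken by columns, and outputs $\operatorname{ReLU}(W_Oz_i+b_O)$ at position $i$. After padding with zeros and rescaling $W_K$, this is a special case of the layer in [1, 4].

Given a threshold $\delta>0$, the adversary $\mathcal A_\delta$ proceeds as follows.

1. **Probe.** Draw $v'=\mathcal M(v)$ with fresh randomness, and put $g=\|v'\|-2R-\delta$. If $g\le0$, output $1$ whatever the gradient is.
2. **Attack.** Otherwise put $w=v'/\|v'\|$ and $\lambda=N/(\delta g)$, and set
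$$W_Q=W_V=w^\top,\qquad W_K=\lambda w^\top,\qquad W_O=1,\qquad b_O=-\delta .$$
3. **Guess.** Output $1$ exactly when the gradient of $W_O$ is nonzero.

This takes $O(d)$ arithmetic operations and one call to $\mathcal M$. With $a_j=\langle w,y_j\rangle$, the head computes
$$z_i=\frac{\sum_j a_je^{\lambda a_ia_j}}{\sum_j e^{\lambda a_ia_j}}. \tag{1}$$

As in [1], the gradient is nonzero exactly when some ReLU is active, which here means that some $z_i>\delta$ in some data point. The server can ensure this by making the loss the sum of the outputs. With $\operatorname{ReLU}'(0)=0$, the gradient of $W_O$ is then the sum of those $z_i$ that exceed $\delta$.

## 4. Privacy Leakage Analysis

### 4.1. Attention-based AMI on protected data

**Definition 1 (Separation [5] and radius).** Let $\bar y=\frac1N\sum_jy_j$. A data point $Y$ is *$\Delta$-separated* if $\langle y_i,y_i-y_j\rangle\ge\Delta$ for all $i\ne j$. Its *radius* is $\max_i\|y_i-\bar y\|$.

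For independent protected patterns $y,y'$ and a random protected data point $Y$, put
$$P_{\rm proj}(\delta)=\Pr\big[|\langle y,y'\rangle|\le\delta\|y'\|\big],\qquad P_{\rm box}(\rho)=\Pr\big[\|y_1-\bar y\|_\infty\le\rho\big].$$

**Theorem 1.** *Suppose the protected data points are $\Delta$-separated and have radius at most $m$. For any $\beta>0$, put*
$$\delta=\frac1{\beta NM},\qquad \bar\Delta=2M(N-1)e^{2/N-\beta\Delta},\qquad \rho=3\bar\Delta+\beta m^2R .$$
*Then $\mathcal A_\delta$ has no false negatives, and*
$$\mathbf{Adv}\ \ge\ P_{\rm proj}(\delta)^{nN}-P_{\rm box}(\rho). \tag{2}$$
*In particular,*
$$\mathbf{Adv}\ \ge\ P_{\rm proj}(\delta)+P_{\rm proj}(\delta)^{2nN}-P_{\rm box}(\rho)-1. \tag{3}$$
*The numbers $\Delta$ and $m$ may be constants or functions of $Y$.* (Proof in Appx. A)

Inequality (3) is Theorem 3 of [1], where our $d,N,M,R,\Delta,m$ are written $d_X,N_X,M^\varepsilon,R^\varepsilon,\Delta^\varepsilon,m^\varepsilon_{\max}$. As in the proof given there, the radius refers to the protected patterns. That theorem allows time $O(d^3)$ and also assumes
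$$\beta\Delta\ge 2/N+\log\big(2(N-1)N\beta M^2\big),$$
which we do not need. It asserts the existence of an adversary, and we make no claim about the four-head construction itself.

The proof has two steps. Call a pattern *short* if its norm is at most $\delta+2R$. First, the attack can err only if the probe is short or an unrelated pattern has a large projection on the probe. Second, a short pattern in a separated data point forces $\rho$ to be so large that the box contains the whole data point.

**Remark 1. Data-dependent parameters.** Separation implies $\|y_1-y_2\|^2\ge2\Delta$, whereas i.i.d. patterns are arbitrarily close with positive probability. Strictly speaking, then, no constant $\Delta>0$ is valid almost surely. Our proof does not exploit this conflict. One may take $\Delta$ and $m$ to be the actual separation and radius of $Y$, and then the hypothesis of Theorem 1 always holds.

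**Remark 2. Why the probe is perturbed.** The quantity $P_{\rm proj}$ compares two *protected* patterns, and perturbing $v$ makes it apply exactly. Suppose one instead defines $P_{\rm proj}$ by projecting onto the clean target, as the calculation in [1] does. Then the same proof works with $v'=v$ and $g=\|v\|-R-\delta$, because $g\le0$ implies that $\mathcal M(v)$ is short. No call to $\mathcal M$ is needed in that case.

We next consider the center of the box. The calculation in [1] leads to $\bar y$, which is then approximated, for large $N$, by the population mean $\mu=\mathbb E\,y_1$. Write $P^\mu_{\rm box}(\rho)=\Pr[\|y_1-\mu\|_\infty\le\rho]$.

**Proposition 2.** *Theorem 1 also holds with $P^\mu_{\rm box}$ in place of $P_{\rm box}$ in each of the following cases.*

*(a) $N\ge4$ and $m$ is a constant.*

*(b) $N\ge 2$ and $\mathcal M$ is $\varepsilon$-LDP for some finite $\varepsilon$. In this case $P_{\rm box}(\rho)=P^\mu_{\rm box}(\rho)=1$.* (Proof in Appx. B)

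Thus Theorem 3 of [1], which is stated for LDP mechanisms, holds for either center and all $N\ge2$.

**Remark 3. Where the bound has content.** By (b), the right sides of (2) and (3) can be positive only for bounded noise that is not pure LDP. Theorem 1 covers all such noise. For an example, take patterns uniform on the standard basis vectors, with $d>nN$, $R=1/10$ and $\delta=1/2$. No protected pattern is short, and $P_{\rm proj}(\delta)\ge1-1/d$. Lemma 1 in Appx. A then gives $\mathbf{Adv}\ge(1-1/d)^{nN}$.

### 4.2. FC-based AMI on protected data

Here $D$ consists of $n$ distinct records from a finite alphabet $\mathcal X\subset\mathbb R^d$ with $|\mathcal X|>n$. The target $T$ is a record, and $\mathcal M$ maps $\mathcal X$ to itself. Let $P_{\mathcal M}=\Pr[\mathcal M(X)\ne X]$ for a random record $X$.

**Proposition 3** (Theorem 1 of [1]). *If records are sampled uniformly, there is an $O(d^2)$-time adversary using two FC layers with*
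$$\mathbf{Adv}\ge1-\frac{n+|\mathcal X|-1}{|\mathcal X|-1}P_{\mathcal M}.$$
*The inequality can fail for every adversary if the sampling is not uniform.* (Proof in Appx. C)

The positive part is the union bound of [1] in condensed form. Uniformity is used there without being stated.

## 5. Conclusion

The attention-based AMI bound does not depend on the memorization properties of attention. It follows from an inner-product test carried out by one head, together with an elementary estimate on the size of the box.

## Impact Statement

This paper simplifies the analysis of a known threat and clarifies which noise mechanisms the bound is informative about. For client-side audits, it shows that the attack needs only one scalar attention head.

## References

[1] Q. Nguyen, M. N. Vu, T. Nguyen, M. T. Thai. Theoretically unmasking inference attacks against LDP-protected clients in federated vision models. ICML 2025. arXiv:2506.17292.

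[2] M. Nasr, R. Shokri, A. Houmansadr. Comprehensive privacy analysis of deep learning. IEEE S&P 2019.

[3] G. Pichler, M. Romanelli, L. Rey Vega, P. Piantanida. Perfectly accurate membership inference by a dishonest central server in federated learning. arXiv:2203.16463.

[4] M. N. Vu, T. Nguyen, T. R. Jeter, M. T. Thai. Analysis of privacy leakage in federated large language models. AISTATS 2024. arXiv:2403.04784.

[5] H. Ramsauer et al. Hopfield networks is all you need. ICLR 2021.

[6] L. Fowl, J. Geiping, W. Czaja, M. Goldblum, T. Goldstein. Robbing the Fed: Directly obtaining private data in federated learning with modified models. ICLR 2022.

[7] F. Boenisch et al. When the curious abandon honesty: Federated learning is not private. IEEE EuroS&P 2023.

[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[9] T. Nguyen, P. Lai, K. Tran, N. Phan, M. T. Thai. Active membership inference attack under local differential privacy in federated learning. AISTATS 2023. arXiv:2302.12685.

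[10] P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.

## Appendix A. Proof of Theorem 1

### A.1. The advantage of one head

**Lemma 1.** *For every $\delta>0$, the adversary $\mathcal A_\delta$ has no false negatives, and*
$$\mathbf{Adv}\ge P_{\rm proj}(\delta)^{nN}-\Pr\big[\|y_1\|\le\delta+2R\big].$$

*Proof.* **If $v$ occurs in $D$, then $b'=1$.** We may assume $g>0$. Let $y_i$ be the protected version of $v$ in its data point. Both $y_i$ and $v'$ are within $R$ of $v$, so $a_i\ge\|v'\|-2R=\delta+g$. Hence $\kappa:=\lambda a_i\ge N/g$. By (1), $z_i-\delta$ has the same sign as
$$\sum_j(a_j-\delta)\,e^{\kappa(a_j-\delta)} .$$
The term $j=i$ is at least $g$. Each other term is at least $-1/\kappa\ge-g/N$, since $te^{-t}\le1$ for $t\ge0$. The sum is therefore positive, and $b'=1$.

**It remains to bound $\mathbf{Adv}=\Pr[b'=0\mid b=0]$.** Let $\Pr_*$ refer to drawing $v\sim\mathcal D$ independently of $D$. The event $b'=0$ implies that $v$ is not in $D$, so redrawing can only make it more likely. Thus $\mathbf{Adv}\ge\Pr_*[b'=0]$.

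Under $\Pr_*$, the probe $v'$ and the client's $nN$ protected patterns are i.i.d. Let $E$ be the event that all these patterns $y$ satisfy $|\langle y,v'\rangle|\le\delta\|v'\|$, and let $p(v')$ be the conditional probability that a given one does. By Jensen's inequality,
$$\Pr\nolimits_*[E]=\mathbb E\big[p(v')^{nN}\big]\ge P_{\rm proj}(\delta)^{nN}.$$
If $E$ holds and $g>0$, every $z_i$ is an average of numbers at most $\delta$, so $b'=0$. Finally, $\Pr_*[g\le0]=\Pr[\|y_1\|\le\delta+2R]$. ∎

### A.2. A short pattern forces a large box

Put $\theta=1-1/N\ge\frac12$. Since $y_i-\bar y=\frac1N\sum_{j\ne i}(y_i-y_j)$, the radius is always at most $2\theta M$. Replacing $m$ by $\min(m,2\theta M)$ does not increase $\rho$, so **we may assume $m\le2\theta M$**.

**Lemma 2.** *With the parameters of Theorem 1, if $\|y_1\|\le\delta+2R$, then $\rho\ge2\theta m$.*

*Proof.* Averaging the separation inequalities and applying Cauchy–Schwarz gives
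$$\theta\Delta\le\langle y_1,y_1-\bar y\rangle\le(\delta+2R)\,m .$$
Put $s=\beta mR/\theta$. Multiplying by $\beta/\theta$ and using $m\le2\theta M$, we obtain $\beta\Delta\le2/N+2s$.

Next, $6M(N-1)=3N\cdot2\theta M\ge3Nm\ge12\theta m$, where the last step is $N^2\ge4(N-1)$. Therefore
$$\rho=6M(N-1)e^{2/N-\beta\Delta}+\theta ms\ \ge\ \theta m\,(12e^{-2s}+s).$$
Since $e^3<24$, we have $12e^{-2s}\ge\frac12e^{3-2s}\ge\frac12(4-2s)=2-s$. Hence $\rho\ge2\theta m$. ∎

### A.3. Completing the proof

If $\|y_1\|\le\delta+2R$, Lemma 2 gives $\|y_1-\bar y\|_\infty\le m\le2\theta m\le\rho$. Hence
$$\Pr[\|y_1\|\le\delta+2R]\le P_{\rm box}(\rho),$$
and Lemma 1 gives (2). The argument applies to each $Y$ separately, so $\Delta$ and $m$ may depend on $Y$. Inequality (3) follows because $p^{nN}\ge p+p^{2nN}-1$ for $0\le p\le1$. ∎

## Appendix B. Proof of Proposition 2

**(a)** As before, assume $m\le2\theta M$. Independence gives $\theta(y_1-\mu)=\mathbb E[y_1-\bar y\mid y_1]$, so $\|y_1-\mu\|\le m/\theta$ almost surely. For $N\ge4$ we have $2\theta^2\ge9/8>1$. If $y_1$ is short, Lemma 2 therefore gives $\|y_1-\mu\|\le m/\theta\le2\theta m\le\rho$. Now apply Lemma 1.

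**(b)** Fix an input $x_0$. The output $\mathcal M(x_0)$ lies within $R$ of $x_0$ almost surely, and by LDP so does the output on every other input. All protected patterns thus lie in a fixed ball of radius $r=\min(R,M)$. By convexity, so do $\bar y$ and $\mu$. It suffices to show that $\rho\ge2r$.

Adding two separation inequalities gives $2\Delta\le\|y_1-y_2\|^2\le4m^2$, so $s:=2\beta m^2\ge\beta\Delta$. Also $(N-1)e^{2/N}\ge e$ for every integer $N\ge2$, and $e^2<12$. Therefore
$$\rho\ \ge\ r\Big(6e^{1-s}+\frac s2\Big)\ \ge\ \frac r2\big(e^{3-s}+s\big)\ \ge\ 2r .$$
Both box probabilities equal $1$. The bound follows because an adversary with no false negatives has $\mathbf{Adv}\ge0$. ∎

## Appendix C. Proof of Proposition 3

Let $\tau$ be half the least $\ell_1$ distance between distinct elements of $\mathcal X$. Since $|t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$, two FC layers with $O(d^2)$ weights compute $\operatorname{ReLU}(\tau-\|y-T\|_1)$, as in [3, 4]. On $\mathcal X$, this unit is active exactly at $y=T$. The server outputs $1$ when its gradient is nonzero.

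If $b=1$, the server errs with probability at most $P_{\mathcal M}$. If $b=0$, each pair $(X_i,T)$ is uniform among pairs of distinct records, so $\Pr[\mathcal M(X_i)=T]=P_{\mathcal M}/(|\mathcal X|-1)$. Summing over the $n$ records gives the bound.

For the last claim, take $n=1$ and $\mathcal X=\{1,2,3,4\}$, split into the pairs $\{1,2\}$ and $\{3,4\}$. Let $\mathcal M$ return its input with probability $0.5$, the input's partner with probability $0.4$, and each other symbol with probability $0.05$. This mechanism is $(\log10)$-LDP, and the claimed bound is $1/3$.

Now let the data be uniform on $\{1,2\}$. The target is uniform on $\{1,2\}$ for either value of $b$. Given the target, the server must distinguish $\mathcal M(1)$ from $\mathcal M(2)$. Their total variation distance is $0.1$, so no adversary has advantage above $0.1$. ∎
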